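\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\phi{\varphi}
\def\theta{\vartheta}
\def\true{\mathsf{True}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\R}{\mathbin{R}}

\title{On the Worst-Case Size of B\"uchi Automata for LTL Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many states a nondeterministic B\"uchi automaton with state-based acceptance needs for an LTL formula in negation normal form over Next, Until and Release. For formulas of length $n\ge 24$ we determine the worst case exactly: it is $5\cdot 2^{n-6}$ in general, $2^{n-4}$ for Until-free formulas, and $2^{n-4}+1$ for Release-free formulas. We then count repeated subformulas only once. For $N$ distinct subformulas the standard constructions give $O(N2^N)$ states. We remove the linear factor: $2^N$ states suffice, even for an unambiguous automaton. This is optimal up to a constant, since for every $N\ge 6$ some formula needs $5\cdot 2^{N-5}$ states.
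\end{abstract}

\section{Introduction}\label{introduction}

In automata-based model checking~\cite{VW86}, a Linear Temporal Logic (LTL) formula is turned into a B\"uchi automaton, whose size multiplies the size of the system. The cost of the translation is usually quoted as $2^{O(n)}$. Li, Pu, Zhang, Wang, He and Larsen~\cite{LPZ12} sought a precise exponent. Using disjunctive normal forms, they gave a bound of $2^{2n+1}$ states for a formula with $n$ subformulas, and of $2^{n+1}$ if the formula is Until-free or Release-free.

Their construction tells different occurrences of an atom apart. The number of subformulas is then the \emph{length} of the formula, that is, the number of nodes of its syntax tree. We use their syntax (negation normal form over $X$, $U$, $R$) and their automata (nondeterministic, with accepting states). In this setting we find the exact worst case of all three classes, for every length $n\ge 24$ (Theorem~\ref{thm:exact}):
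\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}l}
\hline
Formulas & Bound in~\cite{LPZ12} & Exact value & Attained by ($k=n-5$)\\
\hline
all & $2^{2n+1}$ & $5\cdot2^{n-6}$ & $c\R(a\U X^ka)$\\
Until-free & $2^{n+1}$ & $2^{n-4}$ & $c\R(a\vee X^ka)$\\
Release-free & $2^{n+1}$ & $2^{n-4}+1$ & $(a\U X^ka)\U c$\\
\hline
\end{tabular}
\end{center}

The other common measure is the number $N$ of \emph{distinct} subformulas, which can be exponentially smaller than the length. Here almost all subformulas can be Until formulas. Each has its own acceptance condition, and the counter that merges these conditions leads to the known bound $O(N2^N)$. Our second result is that $2^N$ states suffice, even for an unambiguous automaton, while $5\cdot 2^{N-5}$ are needed in the worst case for $N\ge6$ (Theorem~\ref{thm:shared}). The reason is that the truth value of an Until or Release formula is usually dictated by its operands. A weighted count shows that this redundancy pays for the whole counter, however the subformulas are shared.

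\subsubsection*{Related Work}
There are two classical routes from LTL to B\"uchi automata. The first uses a tableau. In the version of Wolper, Vardi and Sistla~\cite{WVS83,VW86}, a state guesses the truth values of all subformulas. In the on-the-fly version of Gerth et al.~\cite{GPVW95}, and in~\cite{LPZ12}, it records only what remains to be satisfied. Implications between subformulas have long been used to shrink such automata in practice~\cite{DGV99,SB00}.

The second route passes through very weak alternating automata. Gastin and Oddoux~\cite{GO01} obtain $O((u+1)2^t)$ states for a formula with $t$ temporal subformulas, $u$ of which are Until formulas. Boker, Kupferman and Rosenberg~\cite{BKR10} extend the $m2^m$ bound for $m$-state very weak automata to ordered alternating automata. The bound $m2^m$ also holds when very weak automata are translated to unambiguous ones~\cite{JMBK19,LSV23}. Without the linear factor one obtains a \emph{generalized} B\"uchi automaton, see e.g.~\cite{PW17,LSV23}.

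These are the best bounds we know of. For distinct subformulas they give $O(N2^N)$, which Theorem~\ref{thm:shared} improves. For length they already imply $O(2^n)$, because a formula with $b$ binary operators has $t\le n-b-1$ and $u\le b$. The folklore example $G(a\to X^kc)$ gives $\Omega(2^n)$. Thus the contribution of Theorem~\ref{thm:exact} is the exact values, and not the order of magnitude. The two tableaux, the counter and the fooling set method used below are all standard. What is new is the analysis of their states and the matching lower bounds.

\subsubsection*{Organization of the paper.}
Section~\ref{example} presents the extremal formula, and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:length} treats length and Section~\ref{sec:shared} treats distinct subformulas. Section~\ref{discussion} discusses the limits of the results, and Section~\ref{conclusion} concludes. The longer proofs are in the appendix.

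\section{A Running Example}\label{example}

Let $\theta=a\U X^ka$ and $\lambda_1=c\R\theta$. The formula $\lambda_1$ has length $k+5$ and has $k+4$ distinct subformulas. Whenever $\theta$ is required, an automaton has two options. It can promise that $a$ holds $k$ steps later, or it can check $a$ now and postpone $\theta$. After reading a letter, it remembers the set $S\subseteq\{0,\dots,k-1\}$ of upcoming positions at which $a$ has been promised. A promise made in the last step shows up as $k-1\in S$. There are three kinds of states:
\begin{enumerate}
\item $\lambda_1$ is still required. Then $\theta$ was required in the last step, and it was postponed iff $k-1\notin S$. This gives $2^k$ states.
\item $\lambda_1$ has been released, but $\theta$ is postponed. Then $k-1\notin S$, which gives $2^{k-1}$ states.
\item Only the promises remain. This gives $2^k$ states.
\end{enumerate}
A state is accepting if $\theta$ is not postponed in it. For $n=k+5$ the total is $5\cdot2^{n-6}$. We shall see that no automaton for $\lambda_1$ is smaller, and that for $n\ge24$ no formula of the same length needs more.

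\section{B\"uchi Automata, LTL and Formula Size}\label{sec:pre}

\subsection{B\"uchi Automata}

A \emph{generalized B\"uchi automaton} has a finite set $Q$ of states, a set of initial states, a transition function $\delta:Q\times\Sigma\to2^Q$, and sets $F_1,\dots,F_k\subseteq Q$ with $k\ge1$. A run is accepting if it visits every $F_i$ infinitely often. For $k=1$ this is a \emph{B\"uchi automaton}. An automaton is \emph{unambiguous} if no word has two accepting runs.

We use the usual counter that skips satisfied conditions (see e.g.~\cite{GO01}), with a precise count of its states.

\begin{lemma}\label{lem:counter}
A generalized B\"uchi automaton has an equivalent B\"uchi automaton with $|Q|+\sum_{i=2}^k|Q\setminus F_i|$ states. Unambiguity is preserved.
\end{lemma}
\begin{proof}
The states are the pairs $(q,i)$ with $i=1$ or $q\notin F_i$. A pair $(q,1)$ is initial if $q$ is initial, and accepting if $q\in F_1$. A transition $q\to q'$ leads from $(q,1)$ to $(q',1)$ if $q\notin F_1$. In all other cases it leads from $(q,i)$ to $(q',j)$, where $j\ge\max(i,2)$ is least with $q'\notin F_j$, and $j=1$ if there is no such index.

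Every run lifts uniquely. Between two accepting pairs it visits every $F_i$. If there are only finitely many accepting pairs, the counter eventually stays at some $i$, and $F_i$ is not visited again. \qed
\end{proof}

Lower bounds come from the fooling set method~\cite{Bir92}.

\begin{lemma}\label{lem:fooling}
Let $L\subseteq\Sigma^\omega$, and let $(u_i,v_i)\in\Sigma^*\times\Sigma^\omega$, $1\le i\le M$, satisfy $u_iv_i\in L$. Suppose that $u_iv_j\notin L$ or $u_jv_i\notin L$ whenever $i\ne j$. Then every B\"uchi automaton for $L$ has at least $M$ states.
\end{lemma}
\begin{proof}
Take the state reached after $u_i$ in an accepting run on $u_iv_i$. If it were the same for $i\neq j$, both $u_iv_j$ and $u_jv_i$ would be accepted. \qed
\end{proof}

\subsection{Linear Temporal Logic}

As in~\cite{LPZ12}, formulas over a set $AP$ of atoms are given by
\[
\phi::=a\mid\neg a\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\U\phi\mid\phi\R\phi\mid X\phi\qquad(a\in AP).
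\]
They are interpreted at the positions $0,1,\dots$ of infinite words over $\Sigma=2^{AP}$. The formula $X\psi$ holds if $\psi$ holds at the next position. The formula $\psi\U\chi$ holds if $\chi$ holds now or later, and $\psi$ holds from now until just before that position. The formula $\chi\R\psi$ holds if $\psi$ holds from now up to and including the first position where $\chi$ holds, or forever if there is none. A \emph{model} is a word in which the formula holds at position $0$.

We write $\st(\lambda)$ for the least number of states of a B\"uchi automaton that accepts exactly the models of $\lambda$. A literal has a deterministic automaton with two states. A new initial state that skips one letter preserves unambiguity and shows
\begin{equation}\label{eq:next}
\st(X\phi)\le\st(\phi)+1.
\end{equation}

\subsection{Formula Size}

Literals are the leaves of the syntax tree. The nodes labelled $\wedge,\vee,U,R$ are \emph{binary}, and those labelled $X,U,R$ are \emph{temporal}. A formula with $x$ Next nodes and $b$ binary nodes has length
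\[
n=x+2b+1.
\]
We write $\Sub(\lambda)$ for the set of formulas that occur at the nodes of $\lambda$, and $N=|\Sub(\lambda)|$. The formulas in the lower bounds of our two theorems contain no negation. Hence both theorems remain true if negations are counted as extra nodes.

\section{B\"uchi Automata for Formulas of a Given Length}\label{sec:length}

Throughout this section $\lambda$ is the input formula, and $n$, $x$, $b$ refer to its syntax tree. We first define a transition system, then bound the number of states that it needs, and finally prove matching lower bounds.

\subsection{Transition Systems for LTL Formulas}

The following is the usual expansion tableau~\cite{GPVW95,GO01,LPZ12}, stated for nodes of the syntax tree. In both $\psi\U\chi$ and $\chi\R\psi$ we call $\psi$ the \emph{invariant} and $\chi$ the \emph{exit}.

\begin{definition}[Transition system $TS_\lambda$]
The states are the sets of temporal nodes, together with a separate initial state $\iota$ that contains no node. A step from a state $O$ on a letter $\omega$ is computed from the root downwards.

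A node is \emph{called} if it is the root and $O=\iota$, or its parent is a Next node in $O$, or its parent calls it by the rules below. A node is \emph{active} if it is called, or if it is an Until or Release node in $O$.
\begin{enumerate}
\item An active literal must be true in $\omega$.
\item An active conjunction calls both children. An active disjunction calls one child of its choice.
\item An active Until or Release node is either \emph{postponed} or \emph{discharged}. A postponed node calls its invariant. A discharged Until node calls its exit, and a discharged Release node calls both children.
\end{enumerate}
The successor state consists of the active Next nodes and the postponed nodes.
\end{definition}

If the root $r$ is an Until or Release node, then $\iota$ and $\{r\}$ have the same successors. In this case we drop $\iota$, start from $\{r\}$, and regard $r$ as called in step $0$. In a run $O_0O_1\dots$, step $t$ leads from $O_t$ to $O_{t+1}$. The run is \emph{fair} if every Until node is absent from infinitely many $O_t$.

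\begin{lemma}\label{lem:tableau}
\begin{enumerate}
\item A word is a model of $\lambda$ iff $TS_\lambda$ has a fair run on it.
\item In a fair run, a node is active only finitely often, unless it or one of its ancestors is a Release node that is postponed infinitely often.
\end{enumerate}
\end{lemma}

Call $\lambda$ \emph{plain} if at most one Until node has a Release ancestor. Until-free formulas, Release-free formulas and formulas with $b\le2$ are plain. By the second part of the lemma, a run for a plain formula is fair iff infinitely many of its states contain no Until node. With these accepting states, $TS_\lambda$ is a B\"uchi automaton for $\lambda$.

If the root is binary, $TS_\lambda$ has at most $2^{x+b}$ states. Indeed, $\iota$ is then needed only for a Boolean root, in which case there are at most $x+b-1$ temporal nodes. This gives:

\begin{corollary}\label{cor:plain}
If $\lambda$ is plain and has a binary root, then $\st(\lambda)\le2^{x+b}=2^{n-b-1}$.
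\end{corollary}

\subsection{Upper Bounds}

A binary operator adds two to the length but at most one bit to a state. Formulas with many binary operators are therefore cheap.

\begin{lemma}\label{lem:many}
Let $\lambda$ have a binary root and $b\ge3$. Then $\st(\lambda)\le5\cdot2^{n-6}$. If $\lambda$ is plain, then $\st(\lambda)\le2^{n-4}$.
\end{lemma}

For $b\le2$, Corollary~\ref{cor:plain} is too weak, and we have to find out which states are used. In the running example, consider the nodes $\lambda_1$, $\theta$ and $X^ka$. Only five of their eight combinations are needed, which explains the constant in the next lemma.

\begin{lemma}\label{lem:few}
Let $\lambda$ have a binary root, $b\le2$ and $n\ge22$. Then $\st(\lambda)\le5\cdot2^{n-6}$. Moreover, $\st(\lambda)\le2^{n-4}$ if $\lambda$ is Until-free, and $\st(\lambda)\le2^{n-4}+1$ if $\lambda$ is Release-free.
\end{lemma}

\subsection{Lower Bounds and the Exact Values}

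\begin{lemma}\label{lem:lower}
For $k\ge2$ let
\[
\lambda_1=c\R(a\U X^ka),\qquad\lambda_2=c\R(a\vee X^ka),\qquad\lambda_3=(a\U X^ka)\U c.
\]
Then $\st(\lambda_1)\ge5\cdot2^{k-1}$, $\st(\lambda_2)\ge2^{k+1}$ and $\st(\lambda_3)\ge2^{k+1}+1$.
\end{lemma}

The last three lemmas combine into our first theorem.

\begin{theorem}[Exact Complexity]\label{thm:exact}
Let $n\ge24$. In the syntax of Section~\ref{sec:pre}, the maximum of $\st(\lambda)$ is
\begin{enumerate}
\item $5\cdot2^{n-6}$ over all formulas of length $n$;
\item $2^{n-4}$ over the Until-free formulas of length $n$;
\item $2^{n-4}+1$ over the Release-free formulas of length $n$.
\end{enumerate}
This holds for every set $AP$ with at least two atoms.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} with $k=n-5$ gives the lower bounds. For the upper bounds, fix one of the three classes and let $B(n)$ be the claimed value. Write $\lambda=X^l\mu$, where $\mu$ is a literal or has a binary root. Then $\mu$ is in the same class, and $\st(\lambda)\le\st(\mu)+l$ by~\eqref{eq:next}.

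Suppose that $\mu$ has at least three binary nodes or length at least $22$. Lemma~\ref{lem:many} or Lemma~\ref{lem:few} gives $\st(\lambda)\le B(n-l)+l$. This is at most $B(n)$, because $B(m)+1\le B(m+1)$ for $m\ge7$.

Otherwise $\mu$ is a literal, or it is plain with a binary root and length at most $21$. By Corollary~\ref{cor:plain}, $\st(\lambda)\le2^{19}+n\le2^{n-4}$. \qed
\end{proof}

\section{B\"uchi Automata for Formulas with Shared Subformulas}\label{sec:shared}

When subformulas are shared, a binary operator may add only one to the size, and the argument above breaks down. We switch to the tableau of~\cite{WVS83,VW86}, whose states guess all truth values.

\subsection{Valuations}

A set of formulas is \emph{closed} if it contains all subformulas of its members.

\begin{definition}[Valuation]
A \emph{valuation} of a finite closed set $W$ is a map $\tau:W\to\{0,1\}$ that respects $\wedge$ and $\vee$, and satisfies the following for the members of $W$:
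\begin{enumerate}
\item $\tau(\psi\U\chi)=\tau(\chi)$, unless $\tau(\psi)=1$ and $\tau(\chi)=0$;
\item $\tau(\psi\R\chi)=\tau(\chi)$, unless $\tau(\psi)=0$ and $\tau(\chi)=1$.
\end{enumerate}
In the two exceptional cases the formula is \emph{open} and may take either value. It is \emph{pending} if its value differs from $\tau(\chi)$. Literals and Next formulas are unconstrained.
\end{definition}

The generalized B\"uchi automaton $\mathcal G_\lambda$ has the valuations of $\Sub(\lambda)$ as states. Those with $\tau(\lambda)=1$ are initial. There is a transition from $\tau$ to $\tau'$ on $\omega$ if
\begin{itemize}
\item $\tau$ gives every literal its truth value in $\omega$,
\item $\tau(X\psi)=\tau'(\psi)$ for all $X\psi\in\Sub(\lambda)$, and
\item $\tau(\phi)=\tau'(\phi)$ for all $\phi$ that are open in $\tau$.
\end{itemize}
For every $\phi\in\Sub(\lambda)$, the accepting set $F_\phi$ consists of the valuations in which $\phi$ is not pending. It contains all states unless $\phi$ is an Until or Release formula.

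\begin{lemma}\label{lem:valuations}
$\mathcal G_\lambda$ is unambiguous and accepts exactly the models of $\lambda$.
\end{lemma}

\subsection{The Central Counting Lemma}

Lemma~\ref{lem:counter} makes at most $1+p$ copies of a valuation with $p$ pending formulas. We replace this number by a multiplicative weight, using
\begin{equation}\label{eq:weight}
1+p\le\tfrac43\left(\tfrac32\right)^p\qquad(p=0,1,2,\dots).
\end{equation}
This holds for $p=0,1$, and then by induction, since $(p+2)/(p+1)\le3/2$ for $p\ge1$. So let $\wt(\tau)=(3/2)^p$ if $\tau$ has $p$ pending formulas.

Sharing makes the values of two operands dependent. To deal with this, we prove a bound that holds after any closed set of formulas has been given any valuation.

\begin{lemma}[Central Lemma]\label{lem:central}
Let $\sigma$ be a valuation of a finite closed set $W$. Let $\phi$ be a formula and $s=|\Sub(\phi)\setminus W|$. For $e\in\{0,1\}$ put
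\[
m_e=2^{-s}\sum_\tau\frac{\wt(\tau)}{\wt(\sigma)},
\]
where $\tau$ ranges over the valuations of $W\cup\Sub(\phi)$ that extend $\sigma$ and have $\tau(\phi)=e$. Then
\begin{equation}\label{eq:central}
m_0+2m_1\le2,\qquad2m_0+m_1\le2,\qquad m_0+m_1\le\tfrac54.
\end{equation}
If $\phi\notin W$ has a binary root, and $\phi$ itself is left out when pending formulas are counted, then $m_0+m_1\le\frac{17}{16}$.
\end{lemma}

A formula whose value is already fixed has $(m_0,m_1)=(1,0)$ or $(0,1)$. Both pairs satisfy~\eqref{eq:central}, so the induction need not distinguish shared operands from new ones.

\begin{theorem}[Complexity with Sharing]\label{thm:shared}
In the syntax of Section~\ref{sec:pre}, every formula with $N$ distinct subformulas has an unambiguous B\"uchi automaton with at most $2^N$ states. For every $N\ge6$, some formula over two atoms with $N$ distinct subformulas has no B\"uchi automaton with fewer than $5\cdot2^{N-5}$ states.
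\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower} for $\lambda_1$ with $k=N-4$. The upper bound holds for literals, and it passes from $\phi$ to $X\phi$ by the construction for~\eqref{eq:next}. So let $\lambda$ have a binary root.

Let $p(\tau)$ be the number of formulas other than $\lambda$ that are pending in $\tau$. Apply Lemma~\ref{lem:counter} to $\mathcal G_\lambda$ with $F_1=F_\lambda$. By~\eqref{eq:weight}, the number of states of the resulting unambiguous automaton is
\[
\sum_\tau(1+p(\tau))\le\tfrac43Z,\qquad\text{where } Z=\sum_\tau(3/2)^{p(\tau)}.
\]

Let $\gamma$ be a minimal subformula with a binary root, and let $W=\Sub(\gamma)$. The other members of $W$ are literals and Next formulas, so they have $2^{|W|-1}$ assignments. The formula $\gamma$ is open for at most a quarter of them. The extensions of such an assignment to $\gamma$ have total weight $1+\frac32$. Every other assignment has one extension, of weight $1$. Hence the valuations of $W$ have total weight at most
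\[
2^{|W|-1}\left(\tfrac34+\tfrac14\cdot\tfrac52\right)=\tfrac{11}{16}\,2^{|W|}.
\]
If $\gamma=\lambda$, this bounds $Z$. Otherwise we apply the last part of Lemma~\ref{lem:central} to $\phi=\lambda$ and each valuation of $W$. In both cases
\[
\tfrac43Z\le\tfrac43\cdot\tfrac{11}{16}\cdot\tfrac{17}{16}\cdot2^N=\tfrac{187}{192}\cdot2^N<2^N,
\]
as required. \qed
\end{proof}

\section{Discussion}\label{discussion}

We compare Theorem~\ref{thm:shared} with the bound $O(t2^t)$ of~\cite{GO01}, where $t$ counts only the temporal subformulas. One might hope to remove the linear factor there, which would give $O(2^N)$ at once. This is impossible. The witness is the request-response condition, whose memory requirements are well studied in games~\cite{CHH11}.

\begin{proposition}\label{prop:rr}
For $k\ge1$, the formula $c\R\bigwedge_{i=1}^k(\neg a_i\vee(d\U b_i))$ has $k+1$ temporal subformulas, and every B\"uchi automaton for it has at least $k2^{k-1}$ states.
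\end{proposition}

So the counter is sometimes necessary. Theorem~\ref{thm:shared} says that a formula which needs it pays for it with further subformulas.

Our results have two limits. First, for distinct subformulas the worst case is determined only within a factor $32/5$. We do not know whether the running example is extremal for this measure too. Second, the values in Theorem~\ref{thm:exact} refer to the stated syntax and to accepting states. Primitive operators $F$ and $G$, or accepting transitions, may change the constants. We have not tried to optimize the threshold $24$.

\section{Conclusion}\label{conclusion}

For LTL formulas of length $n\ge24$ in negation normal form over $X$, $U$ and $R$, the translation to B\"uchi automata costs exactly $5\cdot2^{n-6}$ states in the worst case. The Until-free and Release-free fragments cost exactly $2^{n-4}$ and $2^{n-4}+1$ states. For $N$ distinct subformulas the cost is $\Theta(2^N)$, whether or not the automaton has to be unambiguous.

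\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:tableau}}

\begin{proof}
(1) Take a fair run. We show by induction from the leaves that a node active in step $t$ holds at position $t$. This is immediate for literals, Boolean nodes and Next nodes. An active Until or Release node calls its invariant in every step in which it is postponed, and stays active in the following step. If it is eventually discharged, it calls its exit, and a Release node also calls its invariant. So the node holds. If it is postponed forever, it is a Release node by fairness, and again it holds. Since the root is active in step $0$, the word is a model.

Conversely, take a model. Its \emph{truthful run} lets every active disjunction call a true child, and discharges an active Until or Release node iff its exit is true. If such a node is true and its exit is false, then its invariant is true and the node is true at the next position. Also, a true Release node always has a true invariant. Hence all active nodes are true, and the run exists. An Until node postponed forever would be true although its exit never holds again. So the run is fair.

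(2) We argue from the root downwards. A node that is called finitely often can be active infinitely often only if it is postponed in all steps from some point on. For an Until node, fairness excludes this. If a node is active finitely often, its children are called finitely often. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:many}}

\begin{proof}
For plain $\lambda$, Corollary~\ref{cor:plain} gives $2^{n-b-1}\le2^{n-4}$. Otherwise $\lambda$ has a Release node, and it has $u$ Until nodes with $2\le u\le b-1$.

Let $b\ge4$. Fairness is a generalized B\"uchi condition with $u$ sets, each of which omits at most $2^{x+b-1}$ states. Lemma~\ref{lem:counter} gives
\[
\st(\lambda)\le2^{x+b}+(b-2)2^{x+b-1}=b\,2^{n-b-2}\le2^{n-4}.
\]

Let $b=3$. Then the root $r$ is a Release node, and the other binary nodes are Until nodes $v_1,v_2$. Put
\[
F_1=\{O\mid v_1\notin O\text{ and }(r\in O\text{ or }v_2\notin O)\},\qquad
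F_2=\{O\mid r\notin O\text{ or }v_2\notin O\}.
\]
We claim that a run is fair iff it visits both sets infinitely often. This is clear if $r$ belongs to all states of the run. Otherwise $r$ is absent from some point on. From then on all states are in $F_2$, and a state is in $F_1$ iff it contains neither $v_1$ nor $v_2$. Infinitely many such states make the run fair, and a fair run has infinitely many by Lemma~\ref{lem:tableau}(2).

There are $2^{x+3}$ states, and a quarter of them lie outside $F_2$. Since $n=x+7$, Lemma~\ref{lem:counter} gives $\st(\lambda)\le10\cdot2^x=5\cdot2^{n-6}$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

The formula $\lambda$ is plain, so $TS_\lambda$ is a B\"uchi automaton for it. We may delete states as long as every model keeps a fair run.

For each child of a binary node, the maximal downward path of Next nodes that starts at this child is a \emph{chain}. Chains may be empty. There are $2b$ of them, and their lengths sum to $x$. A chain is \emph{contiguous} in a run if every state of the run meets it in a segment of consecutive nodes, possibly the empty one. Call $\lambda$ \emph{tame} if every model has a fair run in which all chains are contiguous.

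\begin{lemma}\label{lem:tame}
Under the assumptions of Lemma~\ref{lem:few}, if $\lambda$ is tame then $\st(\lambda)\le2^{n-4}$.
\end{lemma}
\begin{proof}
A chain of length $j$ has $\binom{j+1}2+1$ segments. Write this number as $\rho(j)2^j$. The function $\rho$ is non-increasing, with $\rho(0)=1$, $\rho(5)=\frac12$ and $\rho(7)<\frac14$. We need at most $2^{x+b}\prod\rho(j)$ states, where the product ranges over the chains. This includes $\iota$, which is present only if the root is Boolean and so contributes no bit to the states.

If $b=1$, then $x=n-3\ge19$. One of the two chains has length at least $7$, and the bound is at most $2^{x-1}=2^{n-4}$. If $b=2$, then $x=n-5\ge17$. One of the four chains has length at least $5$, and the bound is at most $2^{x+1}=2^{n-4}$. \qed
\end{proof}

We now prove Lemma~\ref{lem:few}.

\begin{proof}
The node at distance $d$ from the top of a chain belongs to $O_{t+1}$ iff the top is called in step $t-d$. So a chain is contiguous if the steps in which its top is called form an interval, possibly empty or infinite. A chain of length at most $2$ is always contiguous.

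A binary node that is called at most once calls each child on an interval. Hence $\lambda$ is tame if $b=1$. Let $b=2$, so that $2^{n-4}=2^{x+1}$ and $5\cdot2^{n-6}=\frac52\,2^x$. Let $r$ be the root and $\theta$ the other binary node. The two chains directly below $r$ are contiguous, and $\theta$ is called on an interval $C$ of steps.

If $r$ is Boolean, or $\theta$ lies in the exit of $r$, then $|C|\le1$ and $\lambda$ is tame. So assume that $r$ is an Until or Release node with invariant $X^m\theta$. The initial state is then $\{r\}$.

\smallskip\noindent
\emph{Case 1: $\theta$ is a conjunction.} It calls both children on $C$, so $\lambda$ is tame.

\smallskip\noindent
\emph{Case 2: $\theta$ is a disjunction.} There are $x+1$ temporal nodes, and hence $2^{x+1}$ states.

\smallskip\noindent
\emph{Case 3: $\theta$ is a Release node.} Use the truthful run, except that $\theta$ is postponed in step $t$ whenever $t,t+1\in C$. This does not affect $C$, which depends only on the nodes above $\theta$. As $\theta$ holds at both $t$ and $t+1$, all active nodes are still true, and the run is still fair. Now $\theta$ is active on an interval and is discharged at most once. It calls its invariant on that interval and its exit at most once. So $\lambda$ is tame.

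\smallskip
So far the bound $2^{n-4}$ has held in every case, and all Until-free formulas are covered.

\smallskip\noindent
\emph{Case 4: $\theta=(X^ip)\U(X^jq)$ with literals $p,q$.} If $i\ge1$, a reachable state contains the node $X^ip$ iff it contains $\theta$, since an Until node calls its invariant iff it is postponed. This leaves $2^{x+1}$ states. If $i=0$ and $j\le2$, then $\lambda$ is tame.

So let $i=0$ and $j\ge3$. Let $y$ be the node $X^jq$ and $y'$ its child. In every step from a state $O$ to a state $O'$:
\begin{quote}
$(*)$ If $\theta$ is active, then $O'$ contains exactly one of $\theta$ and $y$. Otherwise it contains neither.
\end{quote}
In particular, no reachable state contains both. We count the states $O'$ that are reachable in at least one step, out of the $2^{x+2}$ sets of temporal nodes.

\begin{enumerate}
\item \emph{$r$ is a Release node and $m\ge1$.} If $r\in O'$, then $O'$ contains the node $X^m\theta$. Together with $(*)$, this excludes one combination on each of two disjoint pairs of nodes. With the initial state we get at most $\frac9{16}2^{x+2}+1\le\frac52\,2^x$ states.

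\item \emph{$r$ is a Release node and $m=0$.} If $r\in O'$, then $\theta$ was active. By $(*)$, the set $O'\cap\{r,\theta,y\}$ is one of
\[
\{r,\theta\},\quad\{r,y\},\quad\{\theta\},\quad\{y\},\quad\emptyset.
\]
An active $r$ always calls $\theta$. So the initial state $\{r\}$ has the same successors as $\{r,\theta\}$ and can be replaced by it. We get at most $\frac58\,2^{x+2}=\frac52\,2^x$ states.

\item \emph{$r$ is an Until node and $m\ge1$.} Then $O'$ contains $r$ iff it contains the node $X^m\theta$. With the initial state we get at most $2^{x+1}+1$ states.

\item \emph{$r$ is an Until node and $m=0$.} Consider $O'\cap\{r,\theta,y,y'\}$. If $r\in O'$, then $\theta$ was active, and $(*)$ leaves four possibilities. If $r\notin O'$ and $\theta$ was not active, there are two. If $r\notin O'$ and $\theta$ was active, then $\theta$ was not called, so $\theta\in O$. Then $y\notin O$ and $y'\notin O'$, which leaves two possibilities. In total eight of sixteen remain. With the initial state we get at most $2^{x+1}+1$ states.
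\end{enumerate}
All four bounds are at most $\frac52\,2^x$, and the first two subcases do not arise for Release-free formulas. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Let $\theta=a\U X^ka$ and $K=\{0,\dots,k-1\}$, and put $\max\emptyset=-1$. For $S\subseteq K$ we define two words of length $k$ without $c$. In $u_S$ the atom $a$ holds exactly at the positions outside $S$, and in $w_S$ exactly at those in $S$. Let $u_{S,j}$ be $u_S$ with $c$ added at position $j$. Put
\[
v^1_S=w_S\{a,c\}^\omega,\qquad v^2_S=w_S\{a\}\emptyset^\omega,\qquad v^3_S=w_S\emptyset^\omega.
\]
Then $\theta$ holds
\begin{itemize}
\item in $u_Sv^1_S$ at all positions,
\item in $u_Sv^2_S$ exactly at the positions $\le k$,
\item in $u_Sv^3_S$ exactly at the positions $\le\max S$.
\end{itemize}
The same is true with $u_{S,j}$ in place of $u_S$.

For an infinite word $v$, let $A(v)$ be the set of positions in $K$ at which $a$ holds. In $u_Sv$ and $u_{S,j}v$, the formula $X^ka$ holds at $s\in K$ iff $s\in A(v)$. At a position $s\in S$, both $\theta$ and $a\vee X^ka$ are equivalent to $X^ka$.

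We apply Lemma~\ref{lem:fooling}. The \emph{index} of a pair $(u,v)$ is $A(v)$. Let $\|S\|=\sum_{s\in S}2^{-s}$, which determines $S$. Each pair $(u,v)$ below, of index $S$, will satisfy:
\begin{quote}
$(\dagger)$ If $uv'$ is a model, then $\|A(v')\|\ge\|S\|$.
\end{quote}
So if both crossed words of two pairs are models, the pairs have the same index. Only such pairs need to be compared.

\smallskip\noindent
\emph{The formula $\lambda_1=c\R\theta$.} Take the pairs
\begin{enumerate}
\item $(u_S,v^1_S)$ for all $S$;
\item $(u_{S,k-1},v^2_S)$ for all $S$ with $k-1\notin S$;
\item $(u_{S,\max S},v^3_S)$ for $S\ne\emptyset$, and $(\{a,c\}^{k+1},v^3_\emptyset)$.
\end{enumerate}
Each pair forms a model. No prefix has a $c$ before position $\max S$, so a model that starts with it satisfies $\theta$ at all positions of $S$. This gives $S\subseteq A(v')$, and hence $(\dagger)$.

The words $u_Sv^2_S$ and $u_Sv^3_S$ are not models, since they contain no $c$ and $\theta$ eventually fails. For $k-1\notin S$, the word $u_{S,k-1}v^3_S$ is not a model, since $\theta$ fails at position $k-1$. So Lemma~\ref{lem:fooling} applies, with $2^k+2^{k-1}+2^k=5\cdot2^{k-1}$ pairs.

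\smallskip\noindent
\emph{The formula $\lambda_2=c\R(a\vee X^ka)$.} Take the $2^{k+1}$ pairs $(u_S,v^1_S)$ and $(u_{S,k-1},v^3_S)$. Each forms a model, and $(\dagger)$ holds as before. The word $u_Sv^3_S$ is not a model, since it contains no $c$ and ends in $\emptyset^\omega$.

\smallskip\noindent
\emph{The formula $\lambda_3=\theta\U c$.} Take the pairs
\begin{enumerate}
\item $(u_S,v^1_S)$ for all $S$;
\item $(u_{S,k-1},v^2_S)$ for all $S$ with $\max S\le k-3$;
\item $(u_{S,j},v^3_S)$ with $j=\min(\max S+1,k-1)$, for all $S$ that do not contain both $k-2$ and $k-1$;
\item $(\varepsilon,\{c\}\emptyset^\omega)$, of index $\emptyset$.
\end{enumerate}
Each pair forms a model. In every model, $\theta$ holds at all positions before the first $c$. This gives $S\subseteq A(v')$, except for pairs of the third kind with $k-1\in S$. For these it gives $S\setminus\{k-1\}\subseteq A(v')$, and $\theta$ must hold at $k-2$. Since $a$ fails at $k-1$, the set $A(v')$ contains $k-2$ or $k-1$. As $k-2\notin S$, property $(\dagger)$ follows here too.

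It remains to compare pairs of equal index. The words $u_Sv^2_S$ and $u_Sv^3_S$ contain no $c$, which separates the first kind from the second and third. For $\max S\le k-3$, the formula $\theta$ fails at position $k-2$ of $u_{S,k-1}v^3_S$, which separates the second kind from the third.

In $u_\emptyset\{c\}\emptyset^\omega$ and $u_{\emptyset,k-1}\{c\}\emptyset^\omega$, neither $c$ nor $\theta$ holds at position $0$. The word $\varepsilon v^3_\emptyset=\emptyset^\omega$ is not a model either. This separates the last pair from the other three kinds. The number of pairs is $2^k+2^{k-2}+3\cdot2^{k-2}+1=2^{k+1}+1$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valuations}}

\begin{proof}
On any word, the truth values of the subformulas at the successive positions are valuations that obey the transition rules. An Until formula pending forever would be true although its right operand never holds again. A Release formula pending forever would be false although its right operand holds forever. So this sequence visits every $F_\phi$ infinitely often. It starts in an initial state iff the word is a model.

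It remains to show that every accepting run $\tau_0\tau_1\dots$ is this sequence. We use induction on the subformulas. Literals, Boolean formulas and Next formulas are immediate. Let $\phi$ be an Until or Release formula with right operand $\chi$, and fix a position $t$. By induction, $\phi$ is open at the same positions in the run and in the sequence of truth values.

If there is a first position $t'\ge t$ at which $\phi$ is not open, then in both sequences the value of $\phi$ at $t$ is $\tau_{t'}(\chi)$. Otherwise the values of $\phi$ and $\chi$ are constant from $t$ on in both sequences. Both sequences visit $F_\phi$ again, so in both the value of $\phi$ at $t$ is $\tau_t(\chi)$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:central}}

\begin{proof}
We use induction on $\phi$, for all $W$ and $\sigma$ at once. If $\phi\in W$, then $s=0$, and $(m_0,m_1)$ is $(1,0)$ or $(0,1)$. So let $\phi\notin W$.

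If $\phi$ is a literal, then $m_0=m_1=\frac12$. If $\phi=X\psi$, and $(x_0,x_1)$ is the pair of $\psi$ over $(W,\sigma)$, then $m_0=m_1=\frac12(x_0+x_1)\le\frac58$. In both cases~\eqref{eq:central} holds.

Now let $\phi$ have left operand $\psi$ and right operand $\chi$. We extend $\sigma$ in three stages:
\begin{enumerate}
\item to a valuation $\sigma'$ of $W'=W\cup\Sub(\psi)$;
\item to a valuation of $W'\cup\Sub(\chi)$;
\item to $\phi$ itself.
\end{enumerate}
The numbers of new formulas in the three stages add up to $s$, and the ratios of the weights multiply. Let $(x_0,x_1)$ be the pair of $\psi$ over $(W,\sigma)$. For a fixed $\sigma'$, let $(y_0,y_1)$ be the pair of $\chi$ over $(W',\sigma')$. The latter depends on $\sigma'$, but by induction it always satisfies~\eqref{eq:central}.

If $\phi$ is Boolean, the third stage has one outcome and adds no weight. So $m_0+m_1\le\frac12\cdot\frac54\cdot\frac54<1$, which implies all claims.

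Let $\phi=\psi\U\chi$. Put $c(\sigma')=2^{-|W'\setminus W|}\wt(\sigma')/\wt(\sigma)$, so that $x_e$ is the sum of $c(\sigma')$ over all $\sigma'$ with $\sigma'(\psi)=e$. If $\sigma'(\psi)=0$, then $\phi$ takes the value of $\chi$. If $\sigma'(\psi)=1$, there is one more outcome when $\chi$ has value $0$: the formula $\phi$ may be pending, with value $1$. Thus $m_e=\sum_{\sigma'}c(\sigma')z_e(\sigma')$, where
\[
(z_0,z_1)=
\begin{cases}
\frac12\,(y_0,\;y_1)&\text{if }\sigma'(\psi)=0,\\[2pt]
\frac12\,(y_0,\;\frac32y_0+y_1)&\text{if }\sigma'(\psi)=1.
\end{cases}
\]
In the first case, \eqref{eq:central} for $(y_0,y_1)$ gives
\[
z_0+2z_1\le1,\qquad2z_0+z_1\le1,\qquad z_0+z_1\le\tfrac58.
\]
In the second case, $2y_0+y_1\le2$ gives
\begin{align*}
z_0+2z_1&=2y_0+y_1\le2,\\
2z_0+z_1&=\tfrac74y_0+\tfrac12y_1\le2,\\
z_0+z_1&=\tfrac54y_0+\tfrac12y_1\le\tfrac58(2y_0+y_1)\le\tfrac54.
\end{align*}
Each bound in the second case is twice the corresponding bound in the first. Summing over $\sigma'$, we obtain
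\[
m_0+2m_1\le x_0+2x_1,\quad\ 2m_0+m_1\le x_0+2x_1,\quad\ m_0+m_1\le\tfrac58(x_0+2x_1).
\]
Since $x_0+2x_1\le2$, this proves~\eqref{eq:central}.

If $\phi$ is not counted as pending, the factor $\frac32$ becomes $1$. The second case then gives $z_0+z_1=\frac12(2y_0+y_1)\le1$, and so
\[
m_0+m_1\le\tfrac58x_0+x_1=\tfrac38(x_0+2x_1)+\tfrac14(x_0+x_1)\le\tfrac34+\tfrac5{16}=\tfrac{17}{16}.
\]

For $\phi=\psi\R\chi$, exchange the values $0$ and $1$ of $\psi$, $\chi$ and $\phi$. This turns the rule for Release into the rule for Until and preserves being pending. The system~\eqref{eq:central} is symmetric under the exchange, so the same computation applies. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rr}}

\begin{proof}
Consider the letters $g_i=\{d,b_i\}$ and $r_P=\{d\}\cup\{a_i\mid i\in P\}$ for nonempty $P\subseteq\{1,\dots,k\}$. A word over these letters is a model iff every occurrence of an $a_i$ is followed by a later $b_i$. Given an automaton for the formula, fix for each $P$ an accepting run on $r_P(\prod_{i\in P}g_ir_P)^\omega$. Let $Q_P$ be the set of states that this run reaches just after a letter $r_P$.

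The sets $Q_P$ are pairwise disjoint. Indeed, let $i\in P\setminus P'$. A state in $Q_P\cap Q_{P'}$ would let the automaton accept a word in which $r_P$ is followed by no $b_i$.

View the two-step pieces of the run that read some $g_ir_P$ as edges between states of $Q_P$. The edges used infinitely often form a strongly connected multigraph, and one of them passes through an accepting state. This edge lies on a simple cycle. Reaching the cycle and repeating it forever gives an accepted word, so the cycle reads $g_i$ for every $i\in P$. Hence $|Q_P|\ge|P|$, and the automaton has at least $\sum_P|P|=k2^{k-1}$ states. \qed
\end{proof}

\end{document}
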